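# Worst-Case Duality Gaps for Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a covariance matrix, the semidefinite relaxation of d'Aspremont, Bach and El Ghaoui bounds from above the variance that a combination of $k$ variables can explain. We determine how loose this bound can be. Over matrices of size $n$ and rank at most $m$, the worst ratio between the bound and the optimum is $(1+o(1))\,k/\Lambda$ as $d=\min\{m,n/k\}\to\infty$, where $\Lambda\ge1$ solves $\Lambda-1-\log\Lambda=2k(\log d)/d$. Its maximum over $k$ and $m$ is $(0.319\ldots+o(1))\sqrt{n/\log n}$. Gaussian data matrices attain this ratio asymptotically, and the matching upper bound comes from a randomized greedy search. We also show that, on every matrix, the bound is within a factor four of the best average variance of $r$ orthogonal components sharing $rk$ variables, where $r$ is free. In particular, it cannot certify the restricted isometry property of order $k$ for any matrix with $n$ columns and at most $n(1-1/k)$ rows.

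## 1. Introduction

Principal component analysis (PCA) summarizes a data set by directions of large variance. Sparse PCA asks in addition that each direction involve few variables, so that it can be read as a short list of genes or assets. For a covariance matrix $\Sigma\in\mathbf S_n$ and a target cardinality $k$, the largest variance available is
$$\lambda^k_{\max}(\Sigma)=\max\{z^T\Sigma z:\ \|z\|=1,\ \mathbf{Card}(z)\le k\}.\tag{1}$$

This number is hard to compute, so it is usually bracketed. Greedy search (Moghaddam et al., 2006) gives lower bounds and convex relaxations give upper bounds. D'Aspremont, Bach and El Ghaoui (2008) combined a fast greedy method with a semidefinite relaxation, whose bound on (1) we write $\Psi_k(\Sigma)$. They derived optimality certificates from its dual and proposed applications to subset selection and restricted isometry constants. On small Gaussian matrices they found the relaxation nearly tight, which suggested that it would remain accurate on large random matrices.

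In what follows, we study the worst-case ratio
$$\mathrm{gap}(n,m,k)=\sup\left\{\frac{\Psi_k(\Sigma)}{\lambda^k_{\max}(\Sigma)}:\ \Sigma\in\mathbf S_n,\ \Sigma\succeq0,\ 1\le\mathbf{Rank}(\Sigma)\le m\right\},\tag{2}$$
where $m$ plays the role of the number of samples. Every dual certificate gives a bound at least as large as $\Psi_k$. Hence (2) limits what better certificates or better solvers for this relaxation can achieve.

The quality of the relaxation was first analyzed by El Ghaoui (2006), using the randomization argument of Ben-Tal and Nemirovski (2002). D'Aspremont et al. (2014) refined that analysis for the penalized problem. Li and Xie (2020) obtained the same bound $\Psi_k$ from a mixed-integer formulation, proved that (2) is at most $\min\{k,n/k\}$, and left the improvement of this estimate open. Although it is not stated there, the result of d'Aspremont et al. (2014) allows $n/k$ to be replaced by $(1+o(1))n/(2k\log(n/k))$ when $n/k\to\infty$. Together these give a gap of at most $(1+o(1))\sqrt{n/\log n}$. We are not aware of an earlier lower bound that grows with $n$. The lower bounds of Krauthgamer et al. (2015) and Chan et al. (2016) concern the different, $\ell_1$ based relaxation of d'Aspremont et al. (2007).

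We make two contributions. The first is an asymptotic formula for (2). Let $\Lambda:[0,\infty)\to[1,\infty)$ be the inverse of $J(\lambda)=\lambda-1-\log\lambda$, and let $d=\min\{m,n/k\}$. We prove that
$$\mathrm{gap}(n,m,k)=(1+o(1))\,\frac{k}{\Lambda(2k\log d/d)}\qquad\text{uniformly as }d\to\infty.\tag{3}$$
The worst instances are wide Gaussian matrices. For these, $J$ is a familiar rate function (see Blanchard et al., 2011, and, for fixed $k$, Dong et al., 2026). The main work is to show that no other covariance matrix is worse when $k$ is of order $d/\log d$. This range contains the largest gap for a given $n$, and there the earlier arguments lose a constant factor.

The second contribution describes the bound on each individual matrix. Up to a factor four, $\Psi_k$ is the best average variance of $r$ orthogonal components supported on a common set of $rk$ variables, maximized over $r$. This has consequences for both proposed applications. If a matrix with $n$ columns has rank at most $n(1-1/k)$, the relaxation cannot certify that its restricted isometry constant of order $k$ is below one. Nor can it certify that a regression on $k$ of its columns is optimal, unless that regression fits as well as the full one.

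Section 2 recalls the relaxation. Section 3 proves the factor four estimate and constructs the examples. Section 4 develops two randomized methods for producing sparse vectors, and Section 5 uses them to prove (3). Section 6 treats subset selection and sparse recovery. A martingale construction is deferred to Appendix A.

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf I$ for the identity. The set of symmetric matrices of size $n$ is $\mathbf S_n$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\mathbf{Tr}(Y)_+$ is the sum of the positive eigenvalues of $Y$. The set of positive semidefinite matrices of trace one is $\Delta$, with the size given by the context. Logarithms are natural, $L=\log d$, and $\tilde O$ hides fixed powers of $L$.

The function $\Lambda$ is increasing and concave. It satisfies $\Lambda(0)=1$, $\Lambda(s)\ge s$, and $\Lambda(s)/s\to1$ as $s\to\infty$.

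## 2. Convex Relaxation

Write $\Sigma=A^TA$ and let $a_1,\dots,a_n$ be the columns of $A$. For a penalty $\rho\ge0$, put $B_i=a_ia_i^T-\rho\mathbf I$. The relaxation of d'Aspremont et al. (2008) is
$$\psi(\rho)=\max_{X\in\Delta}\ \sum_{i=1}^n\mathbf{Tr}(X^{1/2}B_iX^{1/2})_+=\max_{X\in\Delta,\ 0\preceq P_i\preceq X}\ \sum_{i=1}^n\mathbf{Tr}(P_iB_i).\tag{4}$$
The resulting upper bound on (1) is
$$\Psi_k(\Sigma)=\inf_{\rho\ge0}\ \psi(\rho)+\rho k .$$
Each matrix $X^{1/2}B_iX^{1/2}$ has at most one positive eigenvalue, and has none if $\|a_i\|^2\le\rho$. We write $\psi_I(\rho)$ for (4) with the sum restricted to $i\in I$. This function is nonincreasing in $\rho$.

The feasible set in (4) is convex and compact, so the minimax theorem gives
$$\Psi_k(\Sigma)=\max\left\{\sum_{i=1}^na_i^TP_ia_i:\ X\in\Delta,\ \ 0\preceq P_i\preceq X,\ \ \sum_{i=1}^n\mathbf{Tr}\,P_i\le k\right\}.\tag{5}$$
This is the relaxation studied by Li and Xie (2020). Its value does not depend on the choice of $A$ or on its number of rows. Indeed, we can compress $X$ and the $P_i$ to the range of $A$ and then enlarge $X$ to restore its trace, and any two square roots differ by an isometry between their ranges.

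**Lemma 1.** *For any $w\in\mathbf R^n$ with nonnegative coefficients,*
$$\Big\|\sum_{i=1}^n w_ia_ia_i^T\Big\|\le\lambda^k_{\max}(\Sigma)\,\max\{\|w\|_\infty,\ \|w\|_1/k\}.$$

**Proof.** By homogeneity, assume that the maximum on the right is one. Then $w$ is a convex combination of indicators of sets $I$ with $|I|\le k$. For each such set, $\|\sum_{i\in I}a_ia_i^T\|\le\lambda^k_{\max}(\Sigma)$. ∎

Taking $\rho=\max_i\Sigma_{ii}$ and $\rho=0$ recovers the two estimates of Li and Xie:
$$\Psi_k(\Sigma)\le k\max_i\Sigma_{ii}\le k\,\lambda^k_{\max}(\Sigma),\qquad\Psi_k(\Sigma)\le\lambda_1(\Sigma)\le\frac nk\,\lambda^k_{\max}(\Sigma).\tag{6}$$

## 3. Lower Bounds

We first relate the relaxation to the spectra of large principal submatrices, then apply this to Gaussian data.

### 3.1 Averages of eigenvalues

Define
$$\Theta_k(\Sigma)=\max\left\{\frac1r\sum_{j=1}^r\lambda_j(\Sigma_{I,I}):\ r\ge1,\ \ r\le|I|\le rk\right\}.$$
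Fixing $r=1$ gives $\lambda^k_{\max}(\Sigma)$. A larger $r$ still allows $k$ variables per component, but lets the components pool them.

**Proposition 2.** *For every $\Sigma\succeq0$ and every $k$,*
$$\Theta_k(\Sigma)\le\Psi_k(\Sigma)\le4\,\Theta_k(\Sigma).$$

**Proof.** Take $A$ square. Given $r$ and $I$, let $\Pi$ project on $r$ leading eigenvectors of $\sum_{i\in I}a_ia_i^T$, and set $X=\Pi/r$. If $i\in I$ and $\Pi a_i\ne0$, set
$$P_i=\frac{\Pi a_ia_i^T\Pi}{r\|\Pi a_i\|^2},$$
and otherwise set $P_i=0$. Then $P_i\preceq X$ and $\sum_i\mathbf{Tr}\,P_i\le|I|/r\le k$. The objective in (5) equals
$$\frac1r\sum_{i\in I}\|\Pi a_i\|^2=\frac1r\sum_{j\le r}\lambda_j(\Sigma_{I,I}),$$
which proves the first inequality.

For the second, let $\Pi$ be any orthogonal projector of rank $r$. If $|I|\le rk$, Ky Fan's maximum principle gives $\sum_{i\in I}\|\Pi a_i\|^2\le r\Theta_k$. For a larger $I$, we average over its subsets of size $rk$. In both cases,
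$$\sum_{i\in I}\|\Pi a_i\|^2\le(r+|I|/k)\,\Theta_k .\tag{7}$$

Now let $(X,P_i)$ be optimal in (5), put $u_i=\mathbf{Tr}\,P_i$, and let $\Pi_t$ project on the eigenvectors of $X$ with eigenvalue larger than $t$. We split $a_i$ along $\Pi_{u_i}$, using $P_i\preceq u_i\mathbf I$ on one part and $P_i\preceq X$ on the other:
$$a_i^TP_ia_i\le2u_i\|\Pi_{u_i}a_i\|^2+2a_i^T(\mathbf I-\Pi_{u_i})Xa_i=2\int_0^{u_i}\|\Pi_ta_i\|^2\,dt .$$
Summing over $i$ and applying (7) to $I_t=\{i:u_i>t\}$ gives
$$\Psi_k\le2\Theta_k\int_0^\infty\Big(\mathbf{Rank}\,\Pi_t+\frac{|I_t|}k\Big)dt=2\Theta_k\Big(\mathbf{Tr}\,X+\frac1k\sum_iu_i\Big)\le4\Theta_k .\qquad∎$$

### 3.2 Gaussian matrices

Proposition 2 suggests placing $rk$ vectors in dimension $r$ so that no $k$ of them are well aligned.

**Proposition 3.** *Let $d=\min\{m,n/k\}$ and $s=2kL/d$. As $d\to\infty$,*
$$\mathrm{gap}(n,m,k)\ge(1-o(1))\,\frac{k}{\Lambda(s)}.$$

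**Proof.** Let $r=\lfloor d\rfloor$. Take an $r\times rk$ matrix with independent $\mathcal N(0,1/r)$ entries, and pad it with zero columns to get $A\in\mathbf R^{r\times n}$. With probability tending to one,
$$\Psi_k(\Sigma)\ge\Theta_k(\Sigma)\ge\mathbf{Tr}(\Sigma)/r=(1+o(1))k .$$

There are at most $(er)^k$ supports of size $k$ among the nonzero columns. On each, choose a $1/L$-net of the unit sphere with at most $(3L)^k$ points. For a fixed unit vector $z$ on these columns and $\lambda\ge1$, the Chernoff bound gives $\mathbf P(\|Az\|^2\ge\lambda)\le e^{-rJ(\lambda)/2}$.

Put $s'=2k\log(3eL^2r)/r$. With probability at least $1-L^{-k}$, every net point satisfies $\|Az\|^2\le\Lambda(s')$, and then
$$\lambda^k_{\max}(\Sigma)\le(1-1/L)^{-2}\Lambda(s').$$
Finally $s'/s\to1$, so $\Lambda(s')/\Lambda(s)\to1$ by concavity. ∎

## 4. Randomized Solutions

To bound the gap from above, we must turn a good solution of the relaxation into a good sparse vector. Thresholding a single Gaussian vector will suffice when $s=2kL/d$ is large. When $s$ is of order one, we select the variables one at a time.

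### 4.1 Gaussian thresholding

The next lemma is a variant of Proposition 3.1 in d'Aspremont et al. (2014), and uses the same randomization.

**Lemma 4.** *Let $\rho\ge\lambda^k_{\max}(\Sigma)/k$. As the parameter $d$ tends to infinity, uniformly in $\Sigma$, $k$ and $I$,*
$$\psi_I(\rho)\le(1+o(1))\,\lambda^k_{\max}(\Sigma)\,\frac{|I|/k+d/L}{2L}.$$

**Proof.** We may assume that $\lambda^k_{\max}(\Sigma)=1$ and $\rho=1/k$. Fix $X\in\Delta$. After discarding indices, assume that $X^{1/2}B_iX^{1/2}$ has a positive eigenvalue $t_i$ for each $i\in I$, with unit eigenvector $v_i$. Since $X^{1/2}B_iX^{1/2}\succeq-\rho X$, its other eigenvalues sum to at least $-\rho$.

Let $g$ be a standard Gaussian vector, $x=X^{1/2}g$ and $\gamma=2L-4\log L$. Let $w_i$ be the indicator of the event $(v_i^Tg)^2\ge\gamma$. The probability $p$ of this event is of order $L^{3/2}/d$, so $1/p\le d/L$ for large $d$.

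Lemma 1 gives $\sum_{i\in I}w_i\,x^TB_ix\le\|x\|^2$. Expanding in an eigenbasis of $X^{1/2}B_iX^{1/2}$ gives $\mathbf E[w_i\,x^TB_ix]\ge p(\gamma t_i-\rho)$. As $\mathbf E\|x\|^2=1$, we conclude that
$$\sum_{i\in I}t_i\le\frac{|I|/k+1/p}{\gamma}.\qquad∎$$

### 4.2 Sampling distributions

In the rest of this section and in Appendix A, we assume that
$$d\to\infty,\qquad s=2kL/d\to s_0\in(0,\infty).\tag{8}$$
In particular, $d/k$ is of order $L$.

The approximate greedy method of d'Aspremont et al. (2008) adds the column best aligned with the current factor. On an arbitrary matrix, it is not clear that well aligned columns remain available. We instead draw each column from a distribution whose mean depends linearly on the random fluctuations of the earlier draws. These fluctuations will guarantee that such a distribution exists.

Fix constants $\beta>0$ and $\epsilon\in(0,1/10)$. Let $(f_i)_{i\in\Omega}$ consist of $\lceil kd/L\rceil$ unit vectors together with their opposites, so that $|\Omega|$ is of order $k^2$. Their dimension is arbitrary. We assume that
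$$\Big\|\sum_{i\in S}f_if_i^T\Big\|\le\beta\quad\text{whenever }|S|\le k.\tag{9}$$
For $w\in\mathbf R^\Omega$, put
$$\mu(w)=\sum_iw_if_i,\qquad C(w)=\sum_iw_if_if_i^T .$$
Both $\|\mu(w)\|^2$ and $\|C(w)\|_F^2$ are at most $\|w\|_1\|C(|w|)\|$. Hence, when $\|w\|_\infty\le2/k$ and $\|w\|_1\le4$, Lemma 1 gives
$$\|C(|w|)\|=O(1/k),\qquad\|\mu(w)\|^2+\|C(w)\|_F^2=O(\|w\|_1/k).\tag{10}$$

Let $\nu$ be the uniform distribution on $\Omega$ and $C=C(\nu)$, so that $\mu(\nu)=0$ and $\mathbf{Tr}\,C=1$. We call a probability vector $q$ on $\Omega$ *regular* if
$$\|q\|_\infty\le k^{-1-\epsilon}\quad\text{and}\quad\|C(q)-C\|_F^2\le k^{-1-\epsilon/2}.$$
For large $d$, $\nu$ is regular.

**Lemma 5.** *Assume (8) and (9). Let $M$ be symmetric, with $\|M\|\le\beta$ and $dMCM\preceq\mathbf I$. Let $i_1,\dots,i_T$, with $T\le k$, be random elements of $\Omega$ such that the conditional law $q_t$ of $i_t$ given its predecessors is always regular. Put $\xi_t=f_{i_t}-\mu(q_t)$. Let $\theta_1,\dots,\theta_T$ be deterministic, with*
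$$|\theta_t|\le\beta/k,\qquad\sum_t\theta_t^2\le2(1-6\epsilon)L/d .$$
*For large $d$, there is a function $q$ of $(i_1,\dots,i_T)$ which is always regular and satisfies*
$$\mathbf E\,\Big\|\mu(q)-dCM\sum_{t}\theta_t\xi_t\Big\|^2=\tilde O(k^{-1-\epsilon^2}).$$
*The implied constants depend only on $\beta$, $\epsilon$ and $s_0$.*

The proof is in Appendix A.

### 4.3 Randomized greedy solution

Fix $\lambda$ with $1<\lambda<\Lambda(s_0)$, and define
$$\rho=\frac{\log\lambda}{\lambda-1}\in(0,1),\qquad\tau=1-\rho .\tag{11}$$
Choose $\epsilon\in(0,1/10)$ so that $J(\lambda)+\epsilon(\lambda-1)<(1-6\epsilon)s_0$. Let $1=\ell_0<\dots<\ell_k=\lambda$ be points between which the function $J(\ell)+\epsilon\ell$ has equal increments. Then $\delta_t=\ell_t-\ell_{t-1}=O(1/k)$. Set
$$c_t=\sqrt{\frac{\delta_t}{\lambda-1}},\qquad b_t=\frac{\lambda c_t}{\ell_t},\qquad\theta_{t,u}=\frac{\sqrt{\delta_t\delta_u}}{\ell_u}\quad(u<t).$$
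These coefficients discretize the minimum energy drift of Föllmer (1985; see also Lehec, 2013) that multiplies the terminal variance of a Brownian motion by $\lambda$.

By convexity of $J$, for large $d$,
$$\sum_{u<t}\theta_{t,u}^2\le\delta_t\Big(1-\frac1{\ell_{t-1}}\Big)\le J(\ell_t)-J(\ell_{t-1})\le(1-6\epsilon)\frac sk=2(1-6\epsilon)\frac Ld .\tag{12}$$
A direct computation gives
$$\sum_tc_t^2=1,\qquad\sum_{t>u}c_t\theta_{t,u}=b_u-c_u .\tag{13}$$
Convergence of Riemann sums gives
$$\sum_tb_t^2\to\frac{\lambda^2}{\lambda-1}\int_1^\lambda\frac{d\ell}{\ell^2}=\lambda,\qquad\sum_tb_tc_t\to\frac{\lambda}{\lambda-1}\int_1^\lambda\frac{d\ell}{\ell}=\lambda\rho .\tag{14}$$

To a point $X\in\Delta$ we associate the matrix
$$N=X\Big(\rho X+\frac\tau d\,\mathbf I\Big)^{-1},\qquad\text{which satisfies }\|N\|\le\frac1\rho,\quad\mathbf{Tr}\,N\le\frac d\tau .\tag{15}$$

---

**Randomized Greedy Search Algorithm.**

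- **Input:** $A$, a point $X\in\Delta$, and $\lceil kd/L\rceil$ columns with $a_i^TNa_i\ge1$.
- **Algorithm:**
  1. Preprocessing. Let $(f_i)_{i\in\Omega}$ be the vectors $\pm N^{1/2}a_i/\|N^{1/2}a_i\|$ for these columns. Form $M$ by applying $x\mapsto\min\{x^{-1/2},K\}$ to the eigenvalues of $dC$, where $K=1+1/\rho$.
  2. Initialization. Draw $i_1$ from $q_1=\nu$.
  3. For $t=2,\dots,k$, obtain $q_t$ from Lemma 5 applied to $i_1,\dots,i_{t-1}$ and the coefficients $(\theta_{t,u})_{u<t}$. Draw $i_t$ from $q_t$.
  4. Start from $z=0$. For each $t$, if $i_t$ corresponds to column $i$ with sign $\pm$, add $\pm c_t/\|N^{1/2}a_i\|$ to $z_i$.
- **Output:** a vector $z$ with $\mathbf{Card}(z)\le k$ and $N^{1/2}Az=\sum_tc_tf_{i_t}$.

---

**Proposition 6.** *Assume (8), fix $1<\lambda<\Lambda(s_0)$, and define $N$ from $X\in\Delta$ by (11) and (15). If $a_i^TNa_i\ge1$ for at least $kd/L$ columns of $A$, then*
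$$\lambda^k_{\max}(\Sigma)\ge\lambda-o(1),$$
*uniformly in $A$ and $X$.*

**Proof.** We may assume that $\lambda^k_{\max}(\Sigma)\le\lambda$. Then (9) holds for any $\beta\ge2\lambda/\rho$. By construction, $\|M\|\le K$, $dMCM\preceq\mathbf I$ and $\theta_{t,u}=O(1/k)$. With (12), this shows that Lemma 5 applies at every step, with a common constant $\beta$.

Two distinct steps select the same column with probability at most $2k^{-1-\epsilon}$. Since $\sum_tc_t\le\sqrt k$ and $\|N^{1/2}a_i\|\ge1$ on the input columns,
$$\mathbf E\|z\|^2\le1+2k^{-\epsilon}.\tag{16}$$

Put $v=N^{1/2}Az$, $\Gamma=dCM$ and $W=\rho\mathbf I+\tau M$. The matrices $C$, $M$, $\Gamma$ and $W$ commute. Writing $f_{i_t}=\xi_t+\mu(q_t)$ and using Lemma 5 and (13), we get
$$v=\sum_t\big(c_t\mathbf I+(b_t-c_t)\Gamma\big)\xi_t+e,\tag{17}$$
where
$$(\mathbf E\|e\|^2)^{1/2}\le\sum_tc_t\,\tilde O\big(k^{-(1+\epsilon^2)/2}\big)=o(1).$$
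We test $v$ against $h=W\sum_tb_t\xi_t$. Expanding $\|Az-N^{1/2}h\|^2\ge0$ gives
$$\|Az\|^2\ge2v^Th-h^TNh .\tag{18}$$

The $\xi_t$ are martingale differences, so $\mathbf E\,\xi_t\xi_u^T=0$ for $t\ne u$, and $\mathbf E\|h\|^2=O(1)$. Write $\mathbf E\,\xi_t\xi_t^T=C+R_t$. Regularity and (10) give
$$\|R_t\|_F=O(k^{-1/2-\epsilon/4}),\qquad|\mathbf{Tr}\,R_t|=O(1/k).$$
Hence $\mathbf{Tr}(R_tY)=o(1)$, uniformly in $t$, whenever $Y$ is a bounded multiple of $\mathbf I$ plus a matrix of Frobenius norm $O(\sqrt d)$. The following three matrices have this form:

- $W$, because $M-K\mathbf I$ is bounded and has rank at most $K^2d$;
- $W\Gamma$, because $\|\Gamma\|_F^2=d\,\mathbf{Tr}(C\cdot dMCM)\le d$;
- $WNW$, because $\|N\|_F^2\le d/(\rho\tau)$ by (15).

It now follows from (14) and (17) that
$$\mathbf E\,v^Th=\lambda\,\mathbf{Tr}\big(CW(\rho\mathbf I+\tau\Gamma)\big)(1+o(1))+o(1),\qquad\mathbf E\,h^TNh=\lambda\,\mathbf{Tr}(CWNW)+o(1).\tag{19}$$

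We claim that the first trace is at least one. Consider an eigenvalue $x$ of $dC$. If $x^{-1/2}\le K$, the corresponding eigenvalue of $W(\rho\mathbf I+\tau\Gamma)$ is
$$(\rho+\tau x^{-1/2})(\rho+\tau x^{1/2})\ge(\rho+\tau)^2=1 .$$
Otherwise it is at least $(\rho+\tau K)\rho=1$. The claim follows because $\mathbf{Tr}\,C=1$.

The second trace is at most one. The Cauchy–Schwarz inequality, applied coordinatewise in an eigenbasis of $X$, gives
$$(\rho f+\tau g)^TN(\rho f+\tau g)\le\rho\|f\|^2+\tau d\,g^TXg$$
for all vectors $f$ and $g$. Taking $f=f_i$ and $g=Mf_i$, and averaging over $\Omega$, we get
$$\mathbf{Tr}(CWNW)\le\rho+\tau\,\mathbf{Tr}(X\cdot dMCM)\le\rho+\tau=1 .$$

By (18) and (19), $\mathbf E\|Az\|^2\ge\lambda-o(1)$. On the other hand, $\|Az\|^2\le\lambda^k_{\max}(\Sigma)\|z\|^2$ for every outcome. The result follows from (16). ∎

## 5. Worst-Case Duality Gap

We can now show that the examples of Section 3.2 are extremal.

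**Theorem 7.** *Let $d=\min\{m,n/k\}$. As $d\to\infty$, uniformly in $n$, $m$ and $k$,*
$$\mathrm{gap}(n,m,k)=(1+o(1))\,\frac{k}{\Lambda(2k\log d/d)} .$$

**Proof.** Proposition 3 gives the lower bound. For the upper bound, consider any sequence of instances with $d\to\infty$. Passing to a subsequence, we may assume that $s=2kL/d$ converges in $[0,\infty]$, and that either $d=n/k$ throughout or $d=m$ throughout. In the latter case we take $A$ with $d$ rows.

*Case $s\to0$.* Here $\Lambda(s)\to1$, and (6) suffices.

*Case $s\to\infty$.* Normalize $\lambda^k_{\max}(\Sigma)=1$. Since $k/\Lambda(s)\sim d/(2L)$, we need $\Psi_k\le(1+o(1))d/(2L)$. If $d=n/k$, this follows from $\Psi_k\le\psi(1/k)+1$ and Lemma 4.

If $d=m$, fix $\eta>0$, and set $\rho=(1+\eta)d/(2kL)$ and $I=\{i:\|a_i\|^2>\rho\}$. The choice $X=\mathbf I/d$ shows that
$$\psi_I(1/k)\ge\frac{|I|(\rho-1/k)}d=(1+\eta-o(1))\frac{|I|}{2kL}.$$
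Comparing with Lemma 4 gives $|I|/k=O(d/L)$. The same lemma then gives $\psi(\rho)=\psi_I(\rho)=O(d/L^2)$. Hence $\Psi_k\le(1+\eta+o(1))d/(2L)$, and $\eta$ is arbitrary.

*Case $s\to s_0\in(0,\infty)$.* Fix $1<\lambda'<\lambda<\Lambda(s_0)$ and normalize $\lambda^k_{\max}(\Sigma)=\lambda'$. Define $\rho$ and $\tau$ by (11). By Proposition 6, for large $d$ and every $X\in\Delta$, the set
$$I(X)=\{i:\ a_i^TNa_i\ge1\}$$
has fewer than $kd/L$ elements. Lemma 4 then gives
$$\psi_{I(X)}(\rho)=O(d/L^2)=o(k).\tag{20}$$

If $d=m$, take $X=\mathbf I/d$, for which $N=\mathbf I$. Columns outside $I(X)$ have norm less than one, so they do not contribute to $\psi(1)$. As $\rho<1$, (20) gives $\Psi_k\le\psi(1)+k=k+o(k)$.

If $d=n/k$, take $X$ optimal for $\psi(\rho)$. For $i\notin I(X)$, the inequality $a_i^TNa_i<1$ implies
$$X^{1/2}a_ia_i^TX^{1/2}\preceq\rho X+\frac\tau d\,\mathbf I .$$
Hence $\mathbf{Tr}(X^{1/2}B_iX^{1/2})_+\le\tau/d$ for these indices. With (20), we get
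$$\Psi_k\le\psi(\rho)+\rho k\le\frac{n\tau}d+o(k)+\rho k=k+o(k).$$

In both situations the ratio is at most $(1+o(1))k/\lambda'$. Letting $\lambda'$ increase to $\Lambda(s_0)$ completes the proof. ∎

We next maximize over the cardinality, fixing either the number of variables or the number of samples.

**Corollary 8.** *Let $\lambda_*=3.5128\ldots$ be the root larger than one of $\lambda-1=2\log\lambda$, and let $c_*=\sqrt{\log\lambda_*}/\lambda_*=0.319\ldots$. As $n\to\infty$ and $m\to\infty$ respectively,*
$$\max_{m,k}\ \mathrm{gap}(n,m,k)=(c_*+o(1))\sqrt{\frac n{\log n}},\qquad\sup_{n,k}\ \mathrm{gap}(n,m,k)=(1+o(1))\frac m{2\log m}.$$

**Proof.** For the first formula we may take $m=n$. Write $k=\alpha\sqrt{n/\log n}$.

If $\alpha\to0$ or $k>n^{2/3}$, the gap is $o(\sqrt{n/\log n})$ by (6). The same holds if $\alpha\to\infty$ and $k\le n^{2/3}$, because Theorem 7 then bounds the gap by $(1+o(1))n/(2kL)$, with $L\ge(\log n)/3$.

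If $\alpha$ stays in a compact subset of $(0,\infty)$, then $s=(1+o(1))\alpha^2$, and the gap is
$$(1+o(1))\,\frac{\alpha}{\Lambda(\alpha^2)}\sqrt{\frac n{\log n}} .$$
With $\lambda=\Lambda(\alpha^2)$, the coefficient equals $\sqrt{J(\lambda)}/\lambda$. Its derivative has the sign of $2\log\lambda-(\lambda-1)$, so it is largest at $\lambda_*$, where $J(\lambda_*)=\log\lambda_*$.

For the second formula, if $d\le\sqrt m$ then $d=n/k$, and the gap is at most $\sqrt m$ by (6). Otherwise Theorem 7 bounds it by $(1+o(1))d/(2\log d)$, with $d\le m$. The choice $k=m$ and $n=m^2$ attains the stated value. ∎

The worst cardinality is therefore $k\approx1.121\sqrt{n/\log n}$.

One might try to improve the relaxation by shifting the spectrum, that is, by minimizing $\Psi_k(\Sigma+\alpha\mathbf I)-\alpha$ over all $\alpha$ with $\Sigma+\alpha\mathbf I\succeq0$. Since $\Theta_k(\Sigma+\alpha\mathbf I)=\Theta_k(\Sigma)+\alpha$, the resulting bound lies between $\Theta_k(\Sigma)$ and $\Psi_k(\Sigma)$. The proof of Proposition 3 uses only $\Theta_k$, so Theorem 7 and Corollary 8 hold unchanged for the best shift.

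## 6. Applications

Both applications in d'Aspremont et al. (2008) apply the relaxation to matrices that can have a highly repeated eigenvalue. Proposition 2, with all $n$ variables and $r=\lceil n/k\rceil$, gives
$$\Psi_k(\Sigma)\ge\frac1r\sum_{j=1}^r\lambda_j(\Sigma).\tag{21}$$
The results below use only this inequality, and hold in every dimension.

### 6.1 Subset selection

Consider regressing $y\in\mathbf R^p$ on $k$ columns of $D\in\mathbf R^{p\times n}$. Given a candidate subset of size $k$, let $\sigma$ be the squared norm of the projection of $y$ on its span, and put
$$H=D^Tyy^TD-\sigma D^TD .$$
The subset is optimal exactly when $\lambda^k_{\max}(H)\le0$. The relaxation proves this if $\Psi_k(H+\alpha\mathbf I)\le\alpha$ for some $\alpha$ with $H+\alpha\mathbf I\succeq0$.

**Proposition 9.** *Suppose that $\mathbf{Rank}(D)\le n(1-1/k)$, and that the candidate subset has a larger residual than the regression on all $n$ columns. Then $\Psi_k(H+\alpha\mathbf I)>\alpha$ whenever $H+\alpha\mathbf I\succeq0$.*

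**Proof.** Let $w$ solve the full least squares problem. Then $y^TDw=\|Dw\|^2>\sigma$, so $w^THw>0$ and $\lambda_1(H)>0$. The kernel of $H$ contains that of $D$, and so has dimension at least $r=\lceil n/k\rceil$. The $r$ largest eigenvalues of $H$ are therefore nonnegative with a positive sum, and (21) applies. ∎

The successful experiments reported for this test used 1000 samples in dimension 16, which is outside this range.

### 6.2 Sparse recovery

The restricted isometry constant $\delta_k$ of $F\in\mathbf R^{p\times n}$ is the least $\delta$ such that $\big|\|Fz\|^2-1\big|\le\delta$ for all unit vectors $z$ with $\mathbf{Card}(z)\le k$ (Candès and Tao, 2005). To prove $\delta_k<1$, we need a positive lower bound on $\|Fz\|^2$ over these vectors. The relaxation supplies the lower bound $\alpha-\Psi_k(\alpha\mathbf I-F^TF)$, for any $\alpha\ge\|F\|^2$.

**Proposition 10.** *If $\mathbf{Rank}(F)\le n(1-1/k)$, then $\Psi_k(\alpha\mathbf I-F^TF)=\alpha$ for every $\alpha\ge\|F\|^2$. In particular, the relaxation cannot certify that $\delta_k<1$.*

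**Proof.** The largest eigenvalue of $\alpha\mathbf I-F^TF$ is $\alpha$, with multiplicity at least $\lceil n/k\rceil$. Combine (21) with (6). ∎

This threshold is nearly attained by a repetition code. Suppose that $k+1$ divides $n$, and split the coordinates into blocks of size $k+1$. Let the rows of $F$ form an orthonormal basis of the vectors that sum to zero on each block. Then $F$ has $n(1-1/(k+1))$ rows, and every diagonal entry of $\mathbf I-F^TF$ equals $1/(k+1)$. By (6), the relaxation certifies that $\delta_k\le k/(k+1)$.

## 7. Conclusion

We have computed the worst-case gap of the relaxation of d'Aspremont, Bach and El Ghaoui to first order, whenever both the rank bound and $n/k$ are large. Gaussian matrices are asymptotically extremal throughout this range. The gap arises because, up to a constant factor, the relaxation values $r$ components sharing $rk$ variables as it does one component on $k$ variables. The same effect prevents it from certifying restricted isometry for wide matrices.

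We have not determined the exact gap when $\min\{m,n/k\}$ stays bounded, nor the best constant in Proposition 2. Our results also do not cover relaxations with added $\ell_1$ constraints.

## Appendix A. Construction of the sampling distributions

We prove Lemma 5 by reweighting $\nu$ with a sequence of random linear factors. This is a discrete form of the stochastic localization of Eldan (2013); see also Chen and Eldan (2022). As in Lee and Vempala (2017), we control second moments through their Frobenius norm. Here the driving noise comes from the sampled columns, and (9) takes the place of log-concavity.

We write $\mathbf E_{t-1}$ for expectation given $i_1,\dots,i_{t-1}$, and we take $d$ large throughout. By (9), for any vector $x$, the $k$ largest values of $(f_i^Tx)^2$ sum to at most $\beta\|x\|^2$. Since $k/L^2\to\infty$, it follows that
$$\|x\|=O(L)\quad\Longrightarrow\quad\big|\{i:\ |f_i^Tx|>\epsilon/2\}\big|=O(L^2).\tag{22}$$

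**The weights.** For $i\in\Omega$ and $t\le T$, put
$$D_t(i)=d\theta_t\,f_i^TM\xi_t,\qquad\sigma_t^2(i)=\mathbf E_{t-1}D_t(i)^2 .$$
Then $\mathbf E_{t-1}D_t(i)=0$ and $|D_t(i)|=O(L)$.

Let $\kappa=k^{-1-2\epsilon}$ and $p_0=\nu$. We call $i$ *active* at step $t$ if
$$p_{t-1}(i)\le\kappa,\qquad|D_u(i)|\le\epsilon\ \text{ for all }u<t,\qquad Z_{t-1}:=\sum_jp_{t-1}(j)\le2 .$$
Set $w_t(i)=p_{t-1}(i)$ if $i$ is active and $w_t(i)=0$ otherwise. Update
$$p_t(i)=p_{t-1}(i)+w_t(i)D_t(i).$$
Each $p_t(i)$ is a martingale. An inactive index stays inactive, active weights are positive, and $|p_t(i)|=\tilde O(\kappa)$ always holds.

**Exceptional indices.** We call $i$ *exceptional* if $|D_t(i)|>\epsilon$ for some $t\le T$, or if
$$\sum_{t\le T}\sigma_t^2(i)>2(1-5\epsilon)L .$$
By (22), there are $O(kL^2)$ indices of the first kind.

For the second kind, we use $\mathbf E_{t-1}\xi_t\xi_t^T\preceq C(q_t)$ and $dMCM\preceq\mathbf I$ to get
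$$\sum_t\sigma_t^2(i)\le2(1-6\epsilon)L+f_i^TRf_i,\qquad R=d^2\sum_t\theta_t^2\,M\big(C(q_t)-C\big)M .$$
Regularity gives $\|R\|_F=\tilde O(k^{1/2-\epsilon/4})$. If a set $S$ of $k$ indices all satisfied $f_i^TRf_i>2\epsilon L$, we would have
$$2\epsilon Lk\le\|R\|_F\,\Big\|\sum_{i\in S}f_if_i^T\Big\|_F\le\|R\|_F\sqrt{\beta k},$$
which is false for large $d$.

In every outcome, then, there are $\tilde O(k)$ exceptional indices. At any time their total absolute weight is $\tilde O(k^{-2\epsilon})$. No other index can have a negative weight.

**Total mass.** If $w_t\ne0$, then $Z_{t-1}\le2$ and hence $\|w_t\|_1\le3$. So (10) applies to $w_t$, as it does to $q_t$. The increment
$$Z_t-Z_{t-1}=d\theta_t\,\mu(w_t)^TM\xi_t$$
is $\tilde O(k^{-1/2})$ and has conditional variance $\tilde O(k^{-2})$. Therefore
$$\|p_t\|_1\le3\ \text{ for all }t,\qquad\mathbf E(Z_T-1)^2=\tilde O(1/k).\tag{23}$$
If $Z_t>2$ for some $t$, all updates stop and $Z_T>2$. This event has probability $\tilde O(1/k)$.

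**Second moments.** Let $Q_t=d^2\theta_t^2\,M(\mathbf E_{t-1}\xi_t\xi_t^T)M$. By (10), $\|Q_t\|_F=\tilde O(k^{-1/2})$. Writing $w=w_t$ and using the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbf E_{t-1}\|C(p_t)-C(p_{t-1})\|_F^2&=\sum_{i,j}w_iw_j(f_i^Tf_j)^2\,f_i^TQ_tf_j\\&\le\Big(\sum_{i,j}w_iw_j(f_i^Tf_j)^4\Big)^{1/2}\,\|C(w)\|\,\|Q_t\|_F .\end{aligned}$$
Fix $i$. The $k$ largest values of $(f_i^Tf_j)^2$ are at most one and sum to at most $\beta$, while all others are at most $\beta/k$. Hence
$$\sum_jw_j(f_i^Tf_j)^4\le\beta\kappa+3\beta^2/k^2=O(\kappa).$$
Each increment thus has second moment $\tilde O(\kappa^{1/2}k^{-3/2})=\tilde O(k^{-2-\epsilon})$. By orthogonality of martingale increments,
$$\mathbf E\|C(p_t)-C\|_F^2=\tilde O(k^{-1-\epsilon})\qquad(t\le T).\tag{24}$$

**Large weights.** Put $\eta=\epsilon(1+\epsilon)/(2(1-\epsilon))$. Define $\varphi(x)=(1+x)^{1+\epsilon}$ for $|x|\le\epsilon$, and $\varphi(x)=0$ otherwise. For all real $x$,
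$$\varphi(x)\le1+(1+\epsilon)x+\eta x^2+2|x|\,\mathbf 1_{\{|x|>\epsilon\}} .$$
This follows from Taylor's formula when $|x|\le\epsilon$, and otherwise the right side is positive.

Fix $i$. The contribution of $\mu(q_t)$ to $D_t(i)$ is $o(1)$ by (10). By (22), only $O(L^2)$ values of $i_t$ can make $|D_t(i)|>\epsilon$. Since $q_t$ is regular,
$$2\,\mathbf E_{t-1}\big[|D_t(i)|\,\mathbf 1_{\{|D_t(i)|>\epsilon\}}\big]=\tilde O(k^{-1-\epsilon})\le1/k .$$
Consequently
$$U_t=\prod_{u\le t}\varphi(D_u(i))\,e^{-\eta\sigma_u^2(i)-1/k}$$
is a nonnegative supermartingale with $U_0=1$.

Suppose that $i$ is not exceptional and that its weight first exceeds $\kappa$ at step $t$. It was then active at every step up to $t$. Using $2\eta(1-5\epsilon)\le\epsilon(1-3\epsilon)$, we get
$$U_t\ge e^{-1}(|\Omega|\kappa)^{1+\epsilon}\,d^{-\epsilon(1-3\epsilon)} .$$
By the maximal inequality for nonnegative supermartingales, the expected number of such indices is at most
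$$e\,\kappa^{-1}(|\Omega|\kappa)^{-\epsilon}d^{\epsilon(1-3\epsilon)}=\kappa^{-1}\,\tilde O(k^{-\epsilon^2}),$$
because $|\Omega|\kappa$ is of order $k^{1-2\epsilon}$ and $d=\tilde O(k)$.

An index is inactive only if it is exceptional, or its weight exceeds $\kappa$, or the total mass exceeds two. Our bounds on these three events give
$$\mathbf E\|p_{t-1}-w_t\|_1=\tilde O(k^{-\epsilon^2}).$$
Combining this with (10) and (24) yields
$$\mathbf E\|C(w_t)-C\|_F^2=\tilde O(k^{-1-\epsilon^2}).\tag{25}$$

**The mean.** Since $\mu(p_0)=0$,
$$\mu(p_T)-dCM\sum_t\theta_t\xi_t=\sum_td\theta_t\big(C(w_t)-C\big)M\xi_t .$$
The terms on the right are martingale differences. We have $d|\theta_t|=O(L)$ and $\|C(q_t)\|=O(1/k)$, so by (25) each term has second moment $\tilde O(k^{-2-\epsilon^2})$. Hence
$$\mathbf E\Big\|\mu(p_T)-dCM\sum_t\theta_t\xi_t\Big\|^2=\tilde O(k^{-1-\epsilon^2}).\tag{26}$$

**Normalization.** Consider the event
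$$|Z_T-1|\le k^{-2\epsilon},\qquad\|C(p_T)-C\|_F^2\le\tfrac14k^{-1-\epsilon/2}.$$
By (23), (24) and Markov's inequality, it fails with probability $\tilde O(k^{-\epsilon/2})$.

When it holds, let $q$ be the positive part of $p_T$, rescaled to have total mass one. Then $\|q\|_\infty=\tilde O(\kappa)$ and $\|q-p_T\|_1=\tilde O(k^{-2\epsilon})$. By (10), both $\|C(q)-C(p_T)\|_F^2$ and $\|\mu(q)-\mu(p_T)\|^2$ are $\tilde O(k^{-1-2\epsilon})$. In particular, $q$ is regular.

When it fails, let $q=\nu$. This is also regular, and (10) gives $\|\mu(q)-\mu(p_T)\|^2=O(1/k)$.

Altogether $\mathbf E\|\mu(q)-\mu(p_T)\|^2=\tilde O(k^{-1-\epsilon/2})$. With (26), this proves Lemma 5. ∎
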